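# Performance limits of multitask diffusion with convex co-regularization under independent link failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion LMS remains stable when links fail at random. We ask how much accuracy it can reach if its weights and its convex co-regularizer are chosen freely. The data are white and Gaussian, inter-cluster links fail independently, and the tasks are affine in the position of the clusters, with an unknown slope in a convex body $\Omega$. For small step-sizes and every topology, we bound the worst-case mean-square deviation from below. The leading term is proportional to the Gaussian width of $\Omega$ and to the square root of the odds of failure. An explicit co-regularizer shows that its constant is optimal for every $\Omega$. On large uniformly weighted grids of dimension at least three, with rare failures, we compute the exact gain of the best co-regularizer over the quadratic one. For Euclidean balls it lies between $\sqrt{2\pi}$ and $\pi$. A second bound, for single-node clusters and balls, holds at every step-size $\mu$. It shows that any failure probability strictly between 0 and 1 raises the attainable error inside a large cubic grid from $O(\mu^2)$ to order $\mu$.

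## I. Introduction

In a multitask network, clusters of agents estimate distinct but related parameter vectors from streaming data. The diffusion strategy of [2] averages estimates within each cluster and couples adjacent clusters through a quadratic penalty. Nassif, Richard, Ferrari and Sayed [1] extended it to networks whose agents and links switch on and off at random. They derived stability conditions and an expression for the mean-square deviation (MSD) of a given design. They also asked what could be gained from other co-regularizers and better co-regularization factors.

Later work introduced sparsity-promoting penalties [3], optimized inter-cluster weights [4] and learned task graphs [5]; see [6] for a survey. For synchronous networks, [7] describes how a stronger penalty lowers the variance and raises the bias. When the tasks are smooth enough, the bias is small and strong coupling pays.

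The known results on failures are mostly guarantees of robustness. In single-task diffusion, asynchrony adds an error of the order of the step-size [8]. In average consensus, the error due to packet losses vanishes as the network grows [9]. Upper bounds are also available for the variance of graph filters over random graphs [10] and for multitask regret under link failures [11]. The lower bounds of [12] concern adversarial regret. We know of no lower bound on the steady-state cost of link failures that is uniform over weights and co-regularizers.

Such a bound exists for the following reason. With smooth tasks, the pulls exerted on an agent by its neighbors can cancel. The individual pulls are not zero, so each failure perturbs the estimate. A penalty needs curvature to suppress noise, but curvature across a range of task differences accumulates into a large pull.

We quantify this conflict in the Bernoulli model of [1], with white Gaussian data, affine tasks, fixed weights and one convex co-regularizer shared by all links.

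- Theorem 1 is a small step-size lower bound for all topologies, clusterings and weights.
- Theorem 2 gives the asymptotically exact optimum on large grids as failures become rare, both over all convex co-regularizers and for the quadratic one. It also shows that the constant in Theorem 1 is optimal.
- Theorem 3 removes the small step-size limit, for single-node clusters and up to an absolute constant. It separates the best asynchronous design from a synchronous one by a factor of order $1/\mu$.

Three tools come from elsewhere. Obtaining a regularizer as the conjugate of a randomly smoothed support function is the duality studied in [13]. We find that Cauchy smoothing makes the error exactly constant in the present problem. The comparison at a touching point is standard for viscosity solutions [14]. In dimension one, our optimal pull is a tangent function, which also appears as the score of Bickel's prior for a bounded normal mean [15].

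Section II describes the model, Section III establishes the bounds, and Section IV works out examples.

## II. Multitask diffusion with a convex co-regularizer

The main symbols are listed below.

| Symbol | Meaning |
|---|---|
| $N$, $L$ | Number of nodes and length of the parameter vectors |
| $\mathcal N_k$, $\mathcal C(k)$ | Neighborhood and cluster of node $k$, both including $k$ |
| $\mathcal E_k$ | $\mathcal N_k\setminus\mathcal C(k)$ |
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\Vert X\Vert_{(p)}$ | $(\mathbb E\Vert X\Vert^p)^{1/p}$ |
| $Z$ | Standard Gaussian vector in $\mathbb R^L$ |

### A. Data and task model

The network is connected and has at least two clusters. Node $k$ observes
$$d_k(i)=x_k^\top(i)w_k^\star+z_k(i).$$

**Assumption 1 (White Gaussian data).** The variables $x_k(i)\sim\mathcal N(0,\sigma_{x,k}^2I_L)$ and $z_k(i)\sim\mathcal N(0,\sigma_{z,k}^2)$ are mutually independent and have positive variances.

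**Assumption 2 (Affine tasks).** Node $k$ has a known position $s_k\in\mathbb R$, shared by its cluster, and $\delta_{k\ell}=s_\ell-s_k\ne0$ for $\ell\in\mathcal E_k$. The tasks are
$$w_k^\star=w_o+s_kg,\qquad g\in\Omega,$$
where $\Omega\subset\mathbb R^L$ is compact and convex, contains $0$, and has nonempty interior.

This is the first-order model of a smoothly varying task, such as the arc localized in [1]. Our lower bounds apply to any larger class of tasks as well. The radius and the Gaussian width of $\Omega$ are
$$\Delta=\max_{g\in\Omega}\|g\|,\qquad \omega(\Omega)=\mathbb E\max_{g\in\Omega}Z^\top g.$$

### B. Asynchronous adaptation

**Assumption 3 (Co-regularizer).** The function $h:\mathbb R^L\to\mathbb R$ is convex. The symbol $\nabla h$ denotes a measurable choice of subgradient, and $\|\nabla h(y)\|\le C(1+\|y\|)$ for some $C$.

Link $(k,\ell)$ carries the penalty $\rho_{k\ell}\delta_{k\ell}^2\,h((w_\ell-w_k)/\delta_{k\ell})$. From a deterministic initial condition, the nodes run
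$$
\begin{aligned}
\psi_k(i+1)&=w_k(i)+\mu\beta_k(i)\Big[x_k(i)\big(d_k(i)-x_k^\top(i)w_k(i)\big)\\
&\qquad\qquad+\sum_{\ell\in\mathcal E_k}b_{k\ell}(i)\rho_{k\ell}\delta_{k\ell}\nabla h\Big(\frac{w_\ell(i)-w_k(i)}{\delta_{k\ell}}\Big)\Big],\\
w_k(i+1)&=\sum_{\ell\in\mathcal N_k\cap\mathcal C(k)}a_{\ell k}(i)\psi_\ell(i+1).
\end{aligned}\tag{1}
$$
The weights $\rho_{k\ell}\ge0$ may be asymmetric, and they absorb the regularization strength. For $h=\frac12\|\cdot\|^2$, the positions cancel and (1) is the algorithm of [1]. The random coefficients satisfy the following conditions.

- *Step-sizes.* The variable $\beta_k(i)$ equals a positive constant with probability $q_k>0$ and is zero otherwise. Its mean is $\bar\beta_k$.
- *Combination coefficients.* The matrices $A(i)=[a_{\ell k}(i)]$ are left-stochastic and identically distributed. Each cluster block of their mean $\bar A$ is primitive. We write $p_k$ for the entries of its Perron vector, which sum to one over the cluster.
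- *Inter-cluster links.* The variable $b_{k\ell}(i)\in\{0,1\}$ has mean $r_{k\ell}\in(0,1)$.
- *Independence.* All the variables $\beta_k(i)$, $b_{k\ell}(i)$ and $A(i)$ are mutually independent and independent of the data.

With $e_k(i)=w_k(i)-w_k^\star$ and $e(i)=\mathrm{col}\{e_k(i)\}$, define
$$\mathrm{MSD}(\mu,g)=\limsup_{i\to\infty}\frac1N\mathbb E\|e(i)\|^2,\qquad \zeta(g)=\liminf_{\mu\to0}\frac{\mathrm{MSD}(\mu,g)}{\mu}.$$
A design whose bias does not vanish with $\mu$ has $\zeta(g)=\infty$. Designs that trade bias for variance at a fixed $\mu$ are covered by Theorem 3.

Let $c_m=p_m\bar\beta_m$. Three constants describe the cluster of node $k$:
$$
H_k=\sum_{m\in\mathcal C(k)}c_m\sigma_{x,m}^2,\qquad
S_k=\sum_{m\in\mathcal C(k)}\frac{c_m^2\sigma_{x,m}^2\sigma_{z,m}^2}{q_m},\qquad
\frac1{\theta_k}=\sum_{m\in\mathcal C(k)}\sum_{\ell\in\mathcal E_m}\frac{q_mr_{m\ell}}{(1-r_{m\ell})\delta_{m\ell}^2}.
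$$
They measure its adaptation rate, its gradient noise and the unreliability of its links. None depends on $h$ or on the $\rho_{k\ell}$.

## III. Performance limits over asynchronous networks

### A. Error behavior analysis

Call $g$ *regular* if there are a vector $f$ and a symmetric matrix $J\succeq0$ such that
$$\sup_{v\in\partial h(g+y)}\|v-f-Jy\|=o(\|y\|).$$
Almost every point is regular, by the theorems of Alexandrov and Mignot; see [16]. Throughout, $f$ and $J$ denote this gradient and Hessian at $g$.

Fix a regular $g$, put $\mathcal A(i)=A(i)\otimes I_L$, and write (1) as
$$e(i+1)=\mathcal A^\top(i)\big[e(i)+\mu u(i,e(i))\big].$$
At zero error,
$$u_k(i,0)=\beta_k(i)\Big[x_k(i)z_k(i)+\sum_{\ell\in\mathcal E_k}b_{k\ell}(i)\rho_{k\ell}\delta_{k\ell}f\Big].$$
Let $\bar u=\mathbb Eu(i,0)$ and $\xi(i)=u(i,0)-\bar u$. Then
$$u(i,e)=\bar u+\xi(i)-\mathcal K(i)e+\mathcal R(i,e),\tag{2}$$
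where
$$[\mathcal K(i)e]_k=\beta_k(i)\Big[x_k(i)x_k^\top(i)e_k+\sum_{\ell\in\mathcal E_k} b_{k\ell}(i)\rho_{k\ell}J(e_k-e_\ell)\Big].$$
By regularity and Assumption 3, $\|\mathcal R(i,e)\|\le\|e\|\,\varepsilon(\|e\|)$ for a bounded deterministic function $\varepsilon$ that tends to zero at the origin.

Let $\mathcal K=\mathbb E\mathcal K(i)$. Define $\Phi(t,t)=\mathcal A^\top(t)$ and $\Phi(i,t)=\mathcal A^\top(i)(I-\mu\mathcal K)\Phi(i-1,t)$. We work in an orthonormal eigenbasis of $J$, with eigenvalues $\lambda_j$.

In this basis, $\mathcal K$ splits into $N\times N$ matrices $K_j$, $j=1,\dots,L$. Their diagonal entries are $\bar\beta_k(\sigma_{x,k}^2+\lambda_j\sum_\ell r_{k\ell}\rho_{k\ell})$, and their off-diagonal entries are $-\lambda_j\bar\beta_kr_{k\ell}\rho_{k\ell}$. The matrix $\Phi$ splits accordingly into matrices $\Phi_j$.

For small $\mu$, each $I-\mu K_j$ is nonnegative, with row sums at most $1-c\mu$, where $c=\min_k\bar\beta_k\sigma_{x,k}^2$. Hence
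$$\|\Phi(i,t)\|\le\sqrt N(1-c\mu)^{i-t}.\tag{3}$$

Let $Y(i)=\mu\sum_{t\le i}\Phi(i,t)\xi(t)$, and let $v_{mj}$ be the variance of coordinate $j$ of $\xi_m(i)$. By independence,
$$\Lambda(\mu):=\lim_{i\to\infty}\frac{\mathbb E\|Y(i)\|^2}{N\mu}=\frac\mu N\sum_{j=1}^L\sum_{t\ge0}\sum_{k,m}\mathbb E\big\{[\Phi_j(t,0)]_{km}^2\big\}\,v_{mj}.\tag{4}$$
The next lemma, proved in Appendix A, relates this quantity to the nonlinear recursion.

**Lemma 1 (Linearization).** At every regular $g$, $\zeta(g)\ge\liminf_{\mu\to0}\Lambda(\mu)$. If also $\bar u=0$ and $\limsup_i\mathbb E\|e(i)\|^4=O(\mu^2)$, then $\mathrm{MSD}(\mu,g)/\mu-\Lambda(\mu)\to0$.

**Lemma 2 (Local bound).** Let $\eta_k=\sum_{m\in\mathcal C(k)}\sum_{\ell\in\mathcal E_m}c_mr_{m\ell}\rho_{m\ell}$. At every regular $g$,
$$\zeta(g)\ge\frac1{2N}\sum_{k=1}^N\operatorname{tr}\big[(H_kI+\eta_kJ)^{-1}(S_kI+\theta_k\eta_k^2ff^\top)\big].\tag{5}$$

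*Proof.* By Jensen's inequality, (4) does not increase when $\Phi_j(t,0)$ is replaced by its mean $[\bar A^\top(I-\mu K_j)]^t\bar A^\top$. All factors are nonnegative, so we may also delete the off-diagonal entries of $I-\mu K_j$. This decouples the clusters.

The block of $\mathcal C(k)$ in the resulting one-step matrix is a perturbation of a primitive stochastic matrix. It has a simple eigenvalue $1-\mu(H_k+\eta_k\lambda_j)+O(\mu^2)$, whose spectral projector tends to $\mathbf 1p^\top$. Its other eigenvalues stay in a disc of radius less than one. At time $t=\lfloor s/\mu\rfloor$ with $s>0$, entry $(k,m)$ of the product therefore tends to $p_me^{-s(H_k+\eta_k\lambda_j)}$. Fatou's lemma and Lemma 1 give
$$\zeta(g)\ge\frac1N\sum_{k,j}\frac{\sum_{m\in\mathcal C(k)}p_m^2v_{mj}}{2(H_k+\eta_k\lambda_j)}.$$
Condition on $\beta_m(i)$ and use $\mathbb E\beta_m^2(i)=\bar\beta_m^2/q_m$. The numerator is then at least
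$$S_k+f_j^2\sum_{m\in\mathcal C(k)}\sum_{\ell\in\mathcal E_m}\frac{c_m^2}{q_m}r_{m\ell}(1-r_{m\ell})\rho_{m\ell}^2\delta_{m\ell}^2.$$
By the Cauchy–Schwarz inequality, the double sum is at least $\theta_k\eta_k^2$. ∎

### B. The minimax co-regularizer

After rescaling, each term of (5) has the form
$$T(X,v)=\operatorname{tr}X^{-1}+v^\top X^{-1}v,\qquad X\succ0.$$
This function is jointly convex, and it is decreasing in $X$. We now construct a co-regularizer for which $T(\nabla^2h,\nabla h)$ is constant on the interior of $\Omega$.

Let $\varsigma(y)=\max_{g\in\Omega}y^\top g$. Let $t$ be the absolute value of a standard Gaussian variable independent of $Z$, so that $Z/t$ has the multivariate Cauchy law. Define
$$U(f)=\mathbb E\big[\varsigma(f+Z/t)-\varsigma(Z/t)\big],\qquad h_\Omega(g)=\sup_f\{f^\top g-U(f)\}.\tag{6}$$
The expectation exists because $\varsigma$ is Lipschitz.

**Lemma 3 (Equalizer).** The map $\nabla U$ is a diffeomorphism from $\mathbb R^L$ onto $\operatorname{int}\Omega$, and $h_\Omega=+\infty$ outside $\Omega$. For every $f$, we have $\nabla^2U(f)\succ0$ and
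$$\operatorname{tr}\big[(I+ff^\top)\nabla^2U(f)\big]=\sqrt{2/\pi}\;\omega(\Omega),\qquad\|\nabla^2U(f)f\|\le\Delta.\tag{7}$$
Consequently, $h_\Omega$ is smooth on $\operatorname{int}\Omega$, where $T(\nabla^2h_\Omega,\nabla h_\Omega)=\sqrt{2/\pi}\,\omega(\Omega)$.

*Proof.* Let $W(y)=\mathbb E\varsigma(y+Z)$. Its derivatives of positive order are bounded, and $\|\nabla W\|\le\Delta$. By homogeneity, $U(f)=\mathbb E[(W(tf)-W(0))/t]$. Thus $U$ is smooth and
$$\nabla^2U(f)=\mathbb E[t\nabla^2W(tf)].$$

Suppose that $v^\top\nabla^2W(y)v=0$ with $v\ne0$. Since the Gaussian kernel is positive, the nonnegative measure $\partial_v^2\varsigma$ vanishes. Then $\varsigma(v)+\varsigma(-v)=0$, which contradicts $\operatorname{int}\Omega\neq\emptyset$. Hence $\nabla^2U\succ0$, and $\nabla U$ is a diffeomorphism onto an open set.

Subadditivity gives $U\le\varsigma$, so $h_\Omega=+\infty$ outside $\Omega$. The range of $\nabla U$ therefore lies in $\operatorname{int}\Omega$. Conversely, $U(sf)/s\to\varsigma(f)$ as $s\to\infty$, by dominated convergence. For $g\in\operatorname{int}\Omega$, the convex function $U(f)-g^\top f$ is thus coercive, and $\nabla U=g$ at its minimizer.

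Euler's identity $\varsigma(y)=y^\top\nabla\varsigma(y)$ holds almost everywhere. Combined with Gaussian integration by parts, it gives
$$W(y)=y^\top\nabla W(y)+\operatorname{tr}\nabla^2W(y).$$
Put $F(s)=\operatorname{tr}\nabla^2W(sf)$. This identity shows that $F(0)=\omega(\Omega)$ and $F'(s)=-s\,f^\top\nabla^2W(sf)f$. The trace in (7) therefore equals
$$\mathbb E[tF(t)-F'(t)]=-\sqrt{2/\pi}\int_0^\infty\big(F(s)e^{-s^2/2}\big)'ds=\sqrt{2/\pi}\,F(0).$$
Another integration by parts gives $\nabla^2U(f)f=\mathbb E[(t^2-1)\nabla W(tf)]$. Since $\mathbb E|t^2-1|=4/\sqrt{2\pi e}<1$, this vector has norm at most $\Delta$.

Finally, at $g=\nabla U(f)$ we have $\nabla h_\Omega(g)=f$ and $\nabla^2h_\Omega(g)=[\nabla^2U(f)]^{-1}$. ∎

**Lemma 4 (Comparison).** For every convex $h:\mathbb R^L\to\mathbb R$ and every $\epsilon>0$,
$$\operatorname*{ess\,sup}_{g\in\Omega}\;T(\epsilon I+J,f)\ge\sqrt{2/\pi}\;\omega(\Omega)-2\epsilon\Delta^2.$$

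*Proof.* Let $\tilde h=h+\frac\epsilon2\|\cdot\|^2$. The upper semicontinuous function $\tilde h-h_\Omega$ attains its maximum over $\Omega$ at some $g_*$. For $f_*\in\partial\tilde h(g_*)$ and all $g$,
$$h_\Omega(g)-h_\Omega(g_*)\ge\tilde h(g)-\tilde h(g_*)\ge f_*^\top(g-g_*).$$
Thus $f_*\in\partial h_\Omega(g_*)$, and $g_*=\nabla U(f_*)$ is an interior point.

We use Jensen's lemma [14, Lemma A.3]. Suppose a semiconvex function $\varphi$ has a strict local maximum at $g_*$, and let $\tau>0$. The lemma states that the points within distance $\tau$ of $g_*$ that locally maximize $\varphi(g)+v^\top g$, for some $\|v\|\le\tau$, form a set of positive measure.

Apply this to $\varphi=\tilde h-h_\Omega-\|g-g_*\|^4$. At the regular points of that set, the first- and second-order conditions give, as $\tau\to0$,
$$f=f_*-\epsilon g_*+o(1),\qquad\epsilon I+J\preceq[\nabla^2U(f_*)]^{-1}+o(1)I.$$
The essential supremum is therefore at least
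$$\operatorname{tr}\nabla^2U(f_*)+(f_*-\epsilon g_*)^\top\nabla^2U(f_*)(f_*-\epsilon g_*).$$
Expand this expression, discard the nonnegative term in $\epsilon^2$, and apply (7). ∎

### C. Lower bound for small step-sizes

**Theorem 1 (Error floor).** Under the model of Section II, for every topology, every choice of weights and every co-regularizer,
$$\sup_{g\in\Omega}\zeta(g)\ge\frac1N\sum_{k=1}^N\left[\sqrt{\frac{\theta_kS_k}{2\pi}}\;\omega(\Omega)-\theta_kH_k\Delta^2\right].\tag{8}$$

*Proof.* Put $\varpi_k=\sqrt{\theta_kS_k}$, $\epsilon_k=H_k\sqrt{\theta_k/S_k}$ and $\alpha_k=\eta_k\sqrt{\theta_k/S_k}$. The $k$-th trace in (5) equals $\varpi_kT(\epsilon_kI+\alpha_kJ,\alpha_kf)$.

Let $\epsilon$ and $\alpha$ be the averages of the $\epsilon_k$ and $\alpha_k$ with weights proportional to $\varpi_k$. By convexity of $T$,
$$\zeta(g)\ge\frac{\sum_k\varpi_k}{2N}\,T(\epsilon I+\alpha J,\alpha f)$$
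for almost every $g$. Apply Lemma 4 to $\alpha h$, and note that $\epsilon\sum_k\varpi_k=\sum_k\theta_kH_k$. ∎

Each summand in (8) involves one cluster and its own links only. Adding more clusters of the same kind therefore does not lower the floor. When failures are rare, the first term dominates and scales as the square root of their probability. In other regimes, a positive bound follows by applying (8) to $s\Omega\subset\Omega$ with $s$ small enough.

### D. Attaining the bound

The *grid network* has nodes $k\in\{0,\dots,n+1\}^D$, with $D\ge3$, nearest-neighbor links and positions $s_k=k_1+\dots+k_D$. Each node is its own cluster, and $\beta_k\equiv1$, $\sigma_{x,k}=1$, $\sigma_{z,k}=\sigma$, $r_{k\ell}=r$. At interior nodes,
$$H_k=1,\qquad S_k=\sigma^2,\qquad\theta_k=\theta:=\frac{1-r}{2Dr}.$$
*Uniform weights* of strength $\eta\ge0$ are $\rho_{k\ell}=\eta/(2Dr)$ for interior $k$, and $\rho_{k\ell}=0$ for boundary $k$. With these weights, let
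$$\zeta_{\rm cvx}=\inf_{h,\eta}\;\limsup_{n\to\infty}\;\sup_{g\in\Omega}\zeta(g).$$
Define $\zeta_{\rm quad}$ in the same way, with $h=\frac12\|\cdot\|^2$ fixed.

Let $\mathcal G_D$ be the expected number of visits of simple random walk on $\mathbb Z^D$ to its starting point, counting time zero. It is classical that $\mathcal G_D<\infty$ for $D\ge3$, that $\mathcal G_3=1.516\ldots$, and that $\mathcal G_D\to1$ as $D\to\infty$ [17].

**Theorem 2 (Optimal performance on grids).** On the grid network with uniform weights, for every $r\in(0,1)$,
$$\zeta_{\rm cvx}\le\mathcal G_D\,\sigma\sqrt{\frac\theta{2\pi}}\;\omega(\Omega),\qquad\zeta_{\rm quad}\le\mathcal G_D\,\sigma\Delta\sqrt{L\theta}.\tag{9}$$
In each inequality, the ratio of the two sides tends to one as $r\to1$. In particular,
$$\lim_{r\to1}\frac{\zeta_{\rm quad}}{\zeta_{\rm cvx}}=\frac{\sqrt{2\pi L}\,\Delta}{\omega(\Omega)}.\tag{10}$$
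Moreover, for no $\Omega$ can the constant $1/\sqrt{2\pi}$ in (8) be increased.

*Proof.* *Step 1: stability.* Fix $n$ and a regular $g$. We have $\bar u=0$, because $\sum_\ell\delta_{k\ell}=0$ at interior nodes. Put
$$\phi_{k\ell}(y)=\delta_{k\ell}\big[\nabla h(g+\delta_{k\ell}y)-f\big].$$
Then $\phi_{\ell k}(-y)=-\phi_{k\ell}(y)$, $y^\top\phi_{k\ell}(y)\ge0$ and $\|\phi_{k\ell}(y)\|\le C\|y\|$. The mean of $u_k(i,e)$ is $-e_k$ on the boundary, and $-e_k+\frac\eta{2D}\sum_\ell\phi_{k\ell}(e_\ell-e_k)$ in the interior.

Use the inner product $\langle\cdot,\cdot\rangle_*$ that gives weight $1$ to interior nodes and weight $Q\geq1$ to boundary nodes. An edge between interior nodes contributes a nonpositive amount to $\langle e,\mathbb Eu(i,e)\rangle_*$. For an interior node $k$ and a boundary neighbor $\ell$,
$$e_k^\top\phi_{k\ell}(e_\ell-e_k)\le e_\ell^\top\phi_{k\ell}(e_\ell-e_k)\le 2C\|e\|_*^2/\sqrt Q.$$
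So $\langle e,\mathbb Eu(i,e)\rangle_*\le-\frac12\|e\|_*^2$ for large $Q$. Also, $\mathbb E\|u(i,e)\|_*^4\le C(1+\|e\|_*^4)$. Expanding the fourth power gives, for small $\mu$,
$$\mathbb E\|e+\mu u(i,e)\|_*^4\le(1-2\mu+C\mu^2)\|e\|_*^4+C\mu^2\|e\|_*^2+C\mu^4\le(1-\mu)\|e\|_*^4+C'\mu^3.$$
The second part of Lemma 1 therefore applies.

*Step 2: evaluation of (4).* Let $P$ be the transition matrix of simple random walk, restricted to interior nodes. Noise injected at an interior node has variance $\sigma^2+\theta\eta^2f_j^2$ in coordinate $j$. It propagates only through the interior block $K=(1+\eta\lambda_j)I-\eta\lambda_jP$ of $K_j$. This block is symmetric and $K\succeq I$, so
$$\mu\sum_t\operatorname{tr}(I-\mu K)^{2t}=\operatorname{tr}(2K-\mu K^2)^{-1}\longrightarrow\tfrac12\operatorname{tr}K^{-1}.$$

A boundary node has at most one interior neighbor. Its column in $(I-\mu K_j)^t$ thus has norm at most $(1-\mu)^t+t\mu\eta\lambda_j(1-\mu)^{t-1}$. Boundary nodes form a fraction $O(1/n)$ of the network. With $\Gamma_n(x)=N^{-1}\operatorname{tr}[(1+x)I-xP]^{-1}$, we obtain
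$$0\le\zeta(g)-\frac12\sum_{j=1}^L(\sigma^2+\theta\eta^2f_j^2)\,\Gamma_n(\eta\lambda_j)\le\frac{C(1+\eta^2\|J\|^2)}n,\tag{11}$$
where $C$ depends only on $D$, $L$ and $\sigma$.

*Step 3: upper bounds.* The diagonal entries of $(I-P)^{-1}$ are at most $\mathcal G_D$, so $\Gamma_n(x)\le\mathcal G_D/x$. Take $\eta=\sigma/\sqrt\theta$. If $h$ is smooth near $\Omega$ with $J\succ0$, then (11) gives, uniformly on $\Omega$,
$$\zeta(g)\le\tfrac12\mathcal G_D\,\sigma\sqrt\theta\;T(J,f)+O(1/n).$$

For $h(y)=\sqrt L\|y\|^2/(2\Delta)$, we have $T(J,f)\le2\Delta\sqrt L$. The scale of $h$ can be moved into $\eta$, so this proves the second bound in (9).

For the first bound, let $\Omega_\tau$ be the closed $\tau$-neighborhood of $\Omega$. Let $h$ be the supremum of the tangent planes of $h_{\Omega_{2\tau}}$ at the points of $\Omega_\tau$. This function is convex and Lipschitz, and it equals $h_{\Omega_{2\tau}}$ on $\Omega_\tau$. By Lemma 3, $T(J,f)=\sqrt{2/\pi}\,\omega(\Omega_{2\tau})$ on $\Omega$. Now let $\tau\to0$.

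*Step 4: lower bounds.* Fix $\mathcal G'\in[1,\mathcal G_D)$. We have
$$\Gamma_n(x)=\frac1{1+x}\sum_{t\ge0}\Big(\frac x{1+x}\Big)^t\,\frac{\operatorname{tr}P^t}N,$$
and $N^{-1}\operatorname{tr}P^t$ tends to the $t$-step return probability on $\mathbb Z^D$.

By truncating the series, we find $x_0$ such that $\Gamma_n(x)\ge\mathcal G'/(1+x)$ for all $x\ge x_0$ and all large $n$. For $x\le x_0$ and large $n$, the term $t=0$ gives $\Gamma_n(x)\ge1/(2+2x_0)$. Hence $\Gamma_n(x)\ge\mathcal G'/(x_1+x)$ for all $x\ge0$, where $x_1=\mathcal G'(2+2x_0)$ depends only on $D$ and $\mathcal G'$. By (11),
$$\zeta(g)\ge\tfrac12\mathcal G'\sigma\sqrt\theta\;T(\epsilon I+\alpha J,\alpha f),\qquad\epsilon=x_1\sqrt\theta/\sigma,\quad\alpha=\eta\sqrt\theta/\sigma.$$

For general $h$, apply Lemma 4. For the quadratic, take $\|g\|=\Delta$ and use
$$\frac{L+\alpha^2\Delta^2}{\epsilon+\alpha}\ge\frac L{\epsilon+\alpha}+(\epsilon+\alpha)\Delta^2-2\epsilon\Delta^2\ge2\Delta\sqrt L-2\epsilon\Delta^2.$$
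As $r\to1$, we have $\epsilon\to0$. Letting $\mathcal G'\to\mathcal G_D$ proves the asymptotic equalities.

Finally, on the grid the right side of (8) tends to $\sigma\sqrt{\theta/(2\pi)}\,\omega(\Omega)-\theta\Delta^2$ as $n\to\infty$. For fixed $r$, we have $\theta\to0$ and $\mathcal G_D\to1$ as $D\to\infty$. A larger constant in (8) would therefore contradict (9). ∎

### E. Lower bound for arbitrary step-sizes

So far, the design and the network were fixed before $\mu$ tended to zero. In the next result, both may depend on $\mu$.

**Theorem 3 (Loss of one order in the step-size).**

(a) Under the model of Section II, let $\Omega$ be the centered Euclidean ball of radius $\Delta\le\sigma$. Let node $k$ be its own cluster, with $\beta_k\equiv1$, $\sigma_{x,k}=1$ and $\sigma_{z,k}=\sigma$. Suppose it has $m$ neighbors, with $|\delta_{k\ell}|=1$ and $r_{k\ell}=r$. The rest of the network is arbitrary. There is an absolute constant $c_0>0$ such that, for every $\mu>0$, all weights and every co-regularizer,
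$$\sup_{g\in\Omega}\;\max_{\ell\in\mathcal N_k}\;\limsup_{i\to\infty}\mathbb E\|e_\ell(i)\|^2\ge c_0\,\mu\sigma\Delta\sqrt{\frac{L\,r(1-r)}m}.\tag{12}$$

(b) Consider the synchronous counterpart of the grid network with $D=3$, in which each $b_{k\ell}(i)$ is replaced by $r$. Take $h=\frac12\|\cdot\|^2$, $\mu\le1/(L+2)$, and uniform weights with $\eta=1/(2\mu)$. For every $g$ and every node $k$ at distance at least $t_0=\lceil\mu^{-1}\log(1/\mu)\rceil$ from the boundary,
$$\limsup_{i\to\infty}\mathbb E\|e_k(i)\|^2\le7\mu^2\sigma^2L.$$

*Proof.* Part (a) is proved in Appendix B.

In part (b), the affine tasks cancel from the penalty term, so
$$e_k(i+1)=\sum_\ell B_{k\ell}e_\ell(i)+\nu_k(i),\qquad \nu_k=\mu\big[x_kz_k-(x_kx_k^\top-I)e_k\big].$$
An interior row of $B$ has $\frac12-\mu$ on the diagonal and $\frac1{12}$ at each neighbor. A boundary row has only the diagonal entry $1-\mu$. The $\nu_k(i)$ are centered given the past and uncorrelated across nodes and times, with
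$$\mathbb E\|\nu_k(i)\|^2=\mu^2\big[\sigma^2L+(L+1)\mathbb E\|e_k(i)\|^2\big].$$

Thus $V(i)=\max_k\mathbb E\|e_k(i)\|^2$ satisfies
$$V(i+1)\le\big[(1-\mu)^2+\mu^2(L+1)\big]V(i)+\mu^2\sigma^2L\le(1-\mu)V(i)+\mu^2\sigma^2L.$$
It follows that $\limsup_i V(i)\le\mu\sigma^2L$, and hence $\limsup_i\mathbb E\|\nu_k(i)\|^2\le2\mu^2\sigma^2L$.

The steady-state error at $k$ is then at most $2\mu^2\sigma^2L\sum_t\sum_\ell[B^t]_{k\ell}^2$. For $t\le t_0$, row $k$ of $B^t$ agrees with that of $B_\infty^t$, where $B_\infty$ is the corresponding symmetric operator on $\mathbb Z^3$. These terms sum to at most
$$\sum_t[B_\infty^{2t}]_{kk}\le[(I-B_\infty)^{-1}]_{kk}\le2\mathcal G_3.$$
The remaining terms sum to at most $\sum_{t>t_0}(1-\mu)^{2t}\le\mu\le\frac13$. Finally, $2(2\mathcal G_3+\frac13)<7$. ∎

For fixed $r\in(0,1)$, the best asynchronous design is therefore worse than a synchronous one, inside a large cubic grid, by a factor of order at least $1/\mu$. The additive gap can still be $O(\mu)$, as in the single-task result of [8], but it now dominates the error.

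## IV. Illustrative examples

The gains quoted here are values of (10). They refer to large grids with uniform weights and rare failures.

### A. Bounded task differences

For $L=1$ and $\Omega=[-\Delta,\Delta]$, definition (6) gives $U'(f)=\frac{2\Delta}\pi\arctan f$. Hence
$$h_\Omega(y)=-\frac{2\Delta}\pi\log\cos\frac{\pi y}{2\Delta},\qquad h_\Omega'(y)=\tan\frac{\pi y}{2\Delta}.$$
The gain over the optimally tuned algorithm of [1] is exactly $\pi$.

For a Euclidean ball in $\mathbb R^L$, the gain is $\sqrt{2\pi L}/\mathbb E\|Z\|$. Since $\sqrt{2L/\pi}\le\mathbb E\|Z\|\le\sqrt L$, it lies between $\sqrt{2\pi}$ and $\pi$. For every filter length, the best convex co-regularizer thus gains about 4 to 5 dB over the quadratic one.

### B. Approximately sparse task differences

For the $\ell_1$-ball of radius $\Delta$, we have $\omega(\Omega)=\Delta\,\mathbb E\max_j|Z_j|\sim\Delta\sqrt{2\log L}$. The gain is then asymptotic to $\sqrt{\pi L/\log L}$, which is unbounded.

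The $\ell_1$ penalty itself does not achieve this gain. Its Hessian vanishes almost everywhere, so (5) gives $\zeta(g)\ge\sigma^2L/2$ for almost every $g$. This is the non-cooperative value.

### C. Discarding received estimates

The independence of the links is essential. Suppose that an interior grid node uses a link only when the opposite link is also active, and take $\rho_{k\ell}=\eta/(2Dr^2)$ with the quadratic penalty. Opposite pulls then cancel at zero error, so $\xi_k(i)=x_k(i)z_k(i)$.

Lemma 1 and Step 1 of the proof of Theorem 2 do not use independence among the links of a single node. Relation (11) therefore holds with $\theta$ replaced by $0$, and
$$\limsup_{n\to\infty}\sup_{g\in\Omega}\zeta(g)\le\frac{\mathcal G_D\sigma^2L}{2\eta}.$$
This tends to zero as $\eta\to\infty$. On the grid, discarding some of the received estimates removes a floor that no convex co-regularizer can remove.

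## V. Conclusion and perspectives

For affine tasks and white Gaussian data, independent link failures limit the accuracy of multitask diffusion with fixed weights and a shared convex co-regularizer. At small step-sizes, the limit is governed by the Gaussian width of the set of task slopes. Its leading constant is approached by the conjugate of a Cauchy-smoothed support function.

The bounds do not cover nonconvex or link-dependent penalty shapes, colored regressors, weights that adapt to past data, or agents that store old messages. The exact optimum on chains and planar grids, where $\mathcal G_D$ is infinite, also remains open.

## Appendix A. Proof of Lemma 1

All moments of $e(i)$ are finite at each time $i$, by Assumptions 1 and 3. Iterating (2) gives
$$e(i+1)=X(i)+Y(i)+E_1(i)+E_2(i).$$
Here $X(i)$ is the response to $e(0)$ and $\bar u$, which depends only on the combination matrices, and
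$$E_1(i)=\mu\sum_{t\le i}\Phi(i,t)\big(\mathcal K-\mathcal K(t)\big)e(t),\qquad E_2(i)=\mu\sum_{t\le i}\Phi(i,t)\mathcal R(t,e(t)).$$

If $\zeta(g)=\infty$, the first claim is trivial. Otherwise, let $\mu\to0$ along a sequence that attains $\zeta(g)$, so that $\limsup_i\|e(i)\|_{(2)}=O(\sqrt\mu)$. In the following estimates, $\limsup_i$ is taken first and (3) is used.

- Given all combination matrices, $Y(i)$ is a sum of independent centered vectors $y_t$. Hence $\mathbb E X^\top Y=0$. The inequality $\mathbb E\|\sum y_t\|^4\le3(\sum\|y_t\|_{(4)}^2)^2$ gives $\|Y\|_{(4)}=O(\sqrt\mu)$.
- Under the same conditioning, the terms of $E_1$ are martingale differences. So $\|E_1\|_{(2)}^2=O(\mu^2\cdot\mu^{-1}\cdot\mu)=O(\mu^2)$.
- Hölder's inequality gives $\|\mathcal R\|_{(4/3)}\le\|e\|_{(2)}\|\varepsilon(\|e\|)\|_{(4)}=o(\sqrt\mu)$, since $\varepsilon$ is bounded and tends to zero at the origin. So $\|E_2\|_{(4/3)}=o(\sqrt\mu)$.

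Consequently,
$$\mathbb E\|e(i+1)\|^2\ge2\,\mathbb E\,e(i+1)^\top Y(i)-\mathbb E\|Y(i)\|^2\ge\mathbb E\|Y(i)\|^2-o(\mu).$$
This proves the first claim.

Under the additional hypotheses, $X(i)\to0$ and $\|\mathcal R\|_{(2)}\le\|e\|_{(4)}\|\varepsilon(\|e\|)\|_{(4)}=o(\sqrt\mu)$. Then $\|e(i+1)-Y(i)\|_{(2)}=o(\sqrt\mu)$, which proves the second claim. ∎

## Appendix B. Proof of Theorem 3(a)

We use only the update of node $k$. Absorb the factor $\mu\sum_\ell\rho_{k\ell}$ into $h$, and write $\rho_\ell$ for the weights normalized to sum to one. If all weights vanish, take $h=0$ and $\rho_\ell=1/m$. With $y_\ell=\delta_{k\ell}(e_\ell-e_k)$, and with time indices omitted, the update is
$$e_k^+=e_k+\mu x_k(z_k-x_k^\top e_k)+\sum_\ell b_{k\ell}\rho_\ell\delta_{k\ell}\nabla h(g+y_\ell).$$
Put
$$\gamma=r(1-r),\qquad\vartheta=\gamma\sum_\ell\rho_\ell^2\ge\frac\gamma m,\qquad V_0=\mu\sigma\Delta\sqrt{\frac{L\gamma}m},\qquad\kappa=\frac{mV_0}\gamma.$$

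We may assume that the left side of (12) is finite. Let $V$ be any larger number; we must show that $V\ge c_0V_0$. For each $g$ and all large $i$, we have $\mathbb E\|e_k\|^2\le V$ and $\mathbb E\|y_\ell\|^2\le4V$.

*Step 1: the pull is bounded on the half ball.* The conditional variance of one update gives
$$V\ge\mu^2\sigma^2L+\gamma\sum_\ell\rho_\ell^2\,\mathbb E\|\nabla h(g+y_\ell)\|^2.\tag{13}$$
If $V\ge\Delta^2/256$, the geometric mean of this bound and $V\ge\mu^2\sigma^2L$ gives $V\ge V_0/16$.

Otherwise, $\mathbb P(\|y_\ell\|>\Delta/4)\le1/4$. By (13), every $g\in\Omega$ then lies within $\Delta/4$ of a point $y$ with $\vartheta\|\nabla h(y)\|^2\le2V$.

Let $\|g'\|\le\Delta/2$ and $0\ne v\in\partial h(g')$. Choose such a point $y$ for $g=g'+\frac\Delta2v/\|v\|$. By monotonicity of subgradients,
$$\tfrac{3\Delta}4\|\nabla h(y)\|\ge\nabla h(y)^\top(y-g')\ge v^\top(y-g')\ge\tfrac\Delta4\|v\|.$$
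Hence $\vartheta\|v\|^2\le18V$.

*Step 2: choice of the slope.* Let $F(y)=-\kappa\log(\Delta^2/4-\|y\|^2)$. Fix a maximizer $g$ of $h-F$ on the open ball of radius $\Delta/2$. Put $\varrho=\Delta/2-\|g\|$ and $M=\kappa/\varrho^2$.

The only subgradient of $h$ at $g$ is $f=\nabla F(g)$, and $\|f\|\ge2\kappa\|g\|/(\varrho\Delta)$. Therefore $\kappa/\varrho\le2\kappa/\Delta+\|f\|$, and so $\kappa^2/\varrho^2\le5(\kappa^2/\Delta^2+\|f\|^2)$.

Let $\tau=\mu^2\sigma^2L+\vartheta\|f\|^2$. Since $\mu^2\sigma^2L=\gamma\kappa^2/(m\Delta^2)$, the last inequality and Step 1 give
$$V_0M/5\le\tau\le19V.\tag{14}$$
If $M\ge1$, we are done, so assume $M<1$. Since $\Delta\le\sigma$, we also have $\mu\sqrt L\le\kappa/\Delta^2\le M$.

Within distance $\varrho/2$ of $g$, we have $\nabla^2F\preceq8MI$. Thus
$$0\le h(g+v)-h(g)-f^\top v\le4M\|v\|^2\qquad\text{for }\|v\|\le\varrho/2.$$
Let $\|y\|\le\varrho/4$. Apply the subgradient inequality at $g+y$, with a displacement of length $\|y\|$ in the direction of $\nabla h(g+y)-f$. This gives
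$$\|\nabla h(g+y)-f\|\le16M\|y\|.\tag{15}$$

*Step 3: decomposition of the update.* Write $e_k^+=e_k+u_0+\xi+\nu$, where $u_0=r\sum_\ell\rho_\ell\delta_{k\ell}f$ is deterministic and
$$\xi=\mu x_kz_k+\sum_\ell(b_{k\ell}-r)\rho_\ell\delta_{k\ell}f,\qquad\nu=-\mu x_kx_k^\top e_k+\sum_\ell b_{k\ell}\rho_\ell\delta_{k\ell}\big[\nabla h(g+y_\ell)-f\big].$$
The vector $\xi$ is centered and independent of $e_k$, with $\mathbb E\|\xi\|^2=\tau$. Its two parts have fourth moments at most $9\tau^2$ and $4\tau^2/\gamma$. Since $\gamma\le1/4$, we get $\mathbb E\|\xi\|^4\le50\tau^2/\gamma$.

Let $\mathcal S$ be the event that $\|y_\ell\|\le\varrho/4$ for all $\ell$. Markov's inequality and (15) give
$$\mathbb P(\mathcal S^c)\le\frac{64mV}{\varrho^2}=\frac{64\gamma MV}{V_0},\qquad\|\nu\mathbf 1_{\mathcal S}\|_{(2)}\le\big(\mu\sqrt{L+2}+32M\big)\sqrt V\le34M\sqrt V.\tag{16}$$

*Step 4: a bounded measure of spread.* We have no control of $\nu$ outside $\mathcal S$, so we use a bounded test function. Let $R^2=2000V/\gamma$ and
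$$\chi(y)=2R^2\big(1-e^{-\|y\|^2/(2R^2)}\big),\qquad\Psi(i)=\inf_{a\in\mathbb R^L}\mathbb E\chi(e_k(i)-a).$$
Then $\chi(y)\le\min\{\|y\|^2,2R^2\}$, so $0\le\Psi(i)\le V$ for large $i$.

The inequality $e^{s/2}\ge1+s/2$ implies $\|\nabla\chi\|^2\le4\chi$ and $\nabla^2\chi\succeq(2-3\chi/R^2)I$. In particular, $\sqrt\chi$ is 1-Lipschitz, and $\chi(y+t\xi)\le2\chi(y)+2t^2\|\xi\|^2$. Taylor's formula with integral remainder now gives, for fixed $y$,
$$\mathbb E\chi(y+\xi)\ge\Big(1-\frac{3\tau}{R^2}\Big)\chi(y)+\tau-\frac{\mathbb E\|\xi\|^4}{2R^2}.$$
By (14), the last term is at most $\tau/4$, and $3\tau/R^2\le1$. Also, $3\Psi(i)/R^2\le1/4$. Hence, for every $a$,
$$\mathbb E\chi(e_k+u_0+\xi-a)\ge\Psi(i)+\tau/2.$$

To bound the same expectation from above, split it according to $\mathcal S$. The Lipschitz property of $\sqrt\chi$ and (16) show that it is at most
$$2R^2\,\mathbb P(\mathcal S^c)+\Big(\sqrt{\mathbb E\chi(e_k^+-a)}+34M\sqrt V\Big)^2.$$
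Take the infimum over $a$, and use $M<1$, $\Psi(i+1)\le V$ and (16). For an absolute constant $C$, we obtain
$$\Psi(i)+\tau/2\le\Psi(i+1)+CMV(1+V/V_0).$$

This holds for all large $i$, and $\Psi$ is bounded. Hence $\tau/2\le CMV(1+V/V_0)$. By (14),
$$\frac1{10}\le C\,\frac V{V_0}\Big(1+\frac V{V_0}\Big),$$
so $V/V_0$ is bounded below by an absolute constant. ∎
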